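# Damped-SVD for Competitive Lazy Updates over Dynamic Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic embedding methods such as Tree-SVD cache a rank-$d$ factorization of a changing matrix and replace it only when it becomes inaccurate. Their analyses bound the error of the cache, but do not compare the number of replacements with the number that the input requires. We study this comparison. An online rule must keep its squared Frobenius error within a factor $1+\epsilon$ of optimal. It competes against a schedule that knows the future and must stay within a factor $1+\epsilon'$. The usual rule, which installs the SVD of the current matrix, has unbounded competitive ratio for every $\epsilon'>0$.

We present Damped-SVD, a deterministic rule that factorizes a moving average of the matrices on which the cache failed. For $\epsilon'=10^{-5}\epsilon^2$, its ratio is $O(\epsilon^{-4}\log(2\rho/\epsilon))$, where $\rho$ is the ratio of the largest to the smallest optimal squared error. The bound is independent of the rank and the matrix size. With a smaller offline tolerance and logarithmic losses, it extends to choosing which sub-matrices to refresh. We also show that $\epsilon^2$ is a threshold, up to constants. For general real matrices, fixed $40\epsilon^2\le\epsilon'<\epsilon$ and bounded $\rho$, the optimal ratio with unrestricted computation is $2^{\Theta(d^2)}$ for deterministic rules and $\Theta(d^2)$ for randomized rules against an oblivious adversary.

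## 1 INTRODUCTION

Given a graph, a matrix-factorization method builds a proximity matrix and reads node embeddings from its truncated singular value decomposition (SVD). When the graph evolves, replacing the embedding costs a new SVD, and the classifiers and indexes built on it may have to be rebuilt. Dynamic methods therefore postpone this work. Tree-SVD [1] caches an SVD of each sub-matrix and recomputes it when a Frobenius-norm test fails. TIMERS [16] restarts the SVD when an error bound crosses a threshold.

The purpose of these strategies is to recompute rarely, yet that is the part left without a guarantee. The update bound of [1, Theorem 3.5], for example, takes the number of refreshed sub-matrices as a parameter. A worst-case bound cannot fill the gap, since a batch of updates may change the whole matrix. The appropriate question is relative to the input: *if a few factorizations could have served the whole history, can an online rule manage with almost as few?*

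For the usual rule, the answer is no. A snapshot can have many nearly optimal factorizations that are far apart. Its SVD may pick one that fails at the next snapshot, although another would have lasted forever. A better trigger does not help, because the fault lies in what is installed. Methods for tracking a point in convex sets [15] do not apply directly, since an average of rank-$d$ matrices usually has larger rank.

Our key idea is to keep an auxiliary matrix, move it slightly toward each snapshot on which the cache fails, and factorize it instead of the snapshot. To analyze this rule, we associate with the auxiliary matrix a mixture of its nearly optimal factorizations. We prove that a snapshot on which the SVD has relative excess error $\epsilon$ gives the mixture excess error of order at least $\epsilon^2$, up to a smoothing term. This quadratic loss is unavoidable for any rule whose ratio is independent of $d$.

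**Table 1: Optimal competitive ratio as a function of $d$, for fixed $\epsilon<1/40$, fixed $\epsilon'$ and bounded $\rho$.**

| Offline tolerance | Deterministic | Randomized |
|---|---|---|
| $\epsilon'\le 10^{-5}\epsilon^2$ | $\Theta(1)$ | $\Theta(1)$ |
| $40\epsilon^2\le\epsilon'<\epsilon$ | $2^{\Theta(d^2)}$ | $\Theta(d^2)$ |
| $\epsilon'=\epsilon$ | unbounded | unbounded |

Table 1 summarizes the results. Our contributions are as follows.

- We present Damped-SVD. Its number of SVD computations is within a factor $O(\epsilon^{-4}\log(2\rho/\epsilon))$ of the best offline schedule with tolerance $10^{-5}\epsilon^2$. No spectral gap or bound on the size of the updates is needed.
- We extend it to sub-matrices that share one error budget, as on the first level of Tree-SVD. The ratio is logarithmic in their number and in the magnitude range of the input. The offline tolerance is $\epsilon^6$ up to logarithmic factors.
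- We prove the lower bounds in the second row of Table 1, and match their dependence on $d$ with exponential-time rules.
- We show that a logarithmic dependence on $\rho$, and some gap between the two tolerances, are both necessary.

To our knowledge, these are the first competitive bounds on the number of replacements of a low-rank approximation. The results are theoretical, and the constants are not optimized.

## 2 PRELIMINARIES

### 2.1 Background

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Input matrices are real and have more than $d$ rows and columns. Let $(M)_d$ be an exact rank-$d$ truncated SVD of $M$, with ties broken arbitrarily. Put
$$\phi(M)=\|(M)_d\|^2,\qquad \tau(M)=\|M-(M)_d\|^2=\|M\|^2-\phi(M).$$
The *excess* of a matrix $L$ of rank at most $d$ is
$$e(M,L)=\|M-L\|^2-\tau(M)=\phi(M)-2\langle M,L\rangle+\|L\|^2\ \ge 0 .$$
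Thus $\phi(M)$ is the maximum of $2\langle M,L\rangle-\|L\|^2$ over such $L$, and $\phi$ is convex.

**Problem definition.** As in [1], the input is a sequence of snapshots. Consecutive snapshots may differ arbitrarily.

*Definition 2.1 (Validity).* Snapshot $t$ consists of a matrix $M_t$ of a fixed shape and a scale $s_t>0$ with $s_t\ge\tau(M_t)$. A matrix $L$ of rank at most $d$ is *$\epsilon$-valid* at $t$ if $e(M_t,L)\le\epsilon s_t$. We write $\rho=s_{\max}/s_{\min}$.

The main case is $s_t=\tau(M_t)$, where validity means $\|M_t-L\|^2\le(1+\epsilon)\tau(M_t)$. All our lower bounds use this case. The upper bounds hold for every choice of scales, so they also cover additive error. Throughout, $0<\epsilon'\le\epsilon\le1$. In particular, a valid $L$ satisfies
$$\|M_t-L\|^2\le 2s_t. \tag{1}$$

*Definition 2.2 (Competitive lazy update).* A schedule is a sequence $L_1,L_2,\dots$ of matrices of rank at most $d$. Its cost is one plus the number of $t>1$ with $L_t\ne L_{t-1}$. Let $\mathrm{OPT}(\epsilon')$ be the least cost of a schedule that is always $\epsilon'$-valid. An *online $\epsilon$-rule* chooses an $\epsilon$-valid $L_t$ from the first $t$ snapshots. Its *ratio against $\epsilon'$* is the supremum of its expected cost divided by $\mathrm{OPT}(\epsilon')$, over finite sequences fixed in advance.

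An *offline interval* is a maximal run of snapshots on which a fixed optimal schedule uses one matrix $L^*$.

### 2.2 Main Competitors

**Lazy Tree-SVD.** Let $B'$ be the last factorized version of a sub-matrix $B$. The rule of [1] installs $(B)_d$ when
$$\|B'-(B')_d\|+\|B-B'\|>\sqrt2\,\delta\,\|B\|, \tag{2}$$
with $\delta=0.65$ in its experiments. The resulting error bound [1, Theorem 3.4] is a multiple of the norm of the whole matrix, rather than of its optimal error.

**TIMERS.** This method [16] compares the current loss with a lower bound on the optimal loss, and restarts when the margin is too large. It may be combined with incremental updates between restarts. In our model, such updates also count as changes of the cache.

Both methods install the SVD of the current matrix when they restart.

## 3 OUR SOLUTION: DAMPED-SVD

We begin with the obstacle that the new rule must overcome.

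**Lemma 3.1.** *An online $\epsilon$-rule that always installs the truncated SVD of the current snapshot has unbounded ratio against every $\epsilon'>0$. This holds even for $3\times3$ matrices with $d=1$ and $\rho=1$.*

Section 3.1 treats a single matrix, Section 3.2 treats sub-matrices, and Section 3.3 considers larger offline tolerances. The proofs appear in Section 4.

### 3.1 Damped-SVD on a Single Matrix

Set
$$\mu=10^{-5}\epsilon^2,\qquad \eta=\mu^2 .$$
Algorithm 1 keeps an auxiliary matrix $N$ and caches $L=(N)_d$. We call Line 5 a *damped step*. With $\eta=1$, it would be the usual restart. Line 4 discards the history after a large change.

```
Algorithm 1: Damped-SVD
1  N ← M_1;  L ← (N)_d
2  for each snapshot t do
3      while e(M_t, L) > ε·s_t do
4          if ‖M_t − N‖² > 9·s_t then N ← M_t
5          else N ← N + η·(M_t − N)
6          L ← (N)_d
7      output L_t ← L
```

The next lemma says that a damped step makes progress with respect to every sufficiently accurate offline matrix.

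**Lemma 3.2.** *For every $L^*$ of rank at most $d$, there is a function $\Psi$ on matrices with the following properties.*

*(a) For every $N$,*
$$12\mu\|N-L^*\|^2\le\Psi(N)\le e(N,L^*)+13\mu\|N-L^*\|^2 .$$

*(b) If $s\ge\tau(M)$, $e(M,(N)_d)\ge\epsilon s$ and $e(M,L^*)\le\mu s$, then*
$$\Psi\big(N+\eta(M-N)\big)\le(1-\eta/2)\Psi(N)-\eta\mu s .$$

**Theorem 3.3.** *Algorithm 1 is a deterministic online $\epsilon$-rule. On every sequence, its number of truncated SVD computations, and hence its cost, is at most*
$$O\big(\epsilon^{-4}\log(2\rho/\epsilon)\big)\cdot\mathrm{OPT}(10^{-5}\epsilon^2).$$
*The implied constant is absolute.*

The algorithm does not need to know $\rho$. For matrices of order $n$ with polynomially bounded entries, the choice $s_t=\tau(M_t)+1$ gives $\log\rho=O(\log n)$.

The theorem does not charge for the test in Line 3, but this test need not be exact. If it may answer either way when the excess lies between $\epsilon s_t$ and $2\epsilon s_t$, the same proof gives the same count and a $2\epsilon$-valid output. Approximate error monitors, such as those based on sketches [7], can therefore be used.

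### 3.2 Damped-SVD on Sub-Matrices

Tree-SVD splits the input as $M_t=[M_t^1|\cdots|M_t^b]$ and caches a matrix $L^j$ of rank at most $d$ for each block. We require
$$\sum_{j=1}^b e(M_t^j,L^j)\le\epsilon s_t. \tag{3}$$
Let $\mathrm{OPT}_b(\epsilon')$ be the least number of block installations, including the first $b$, that maintains (3) with tolerance $\epsilon'$. An offline schedule may spend its whole budget on a few blocks. Hence this problem does not split into $b$ copies of the previous one.

Algorithm 2 selects the blocks to refresh. It uses the values of $\mu$ and $\eta$ that correspond to $\epsilon/2$.

```
Algorithm 2: Block Damped-SVD
1  for each block j do  N^j ← M_1^j;  L^j ← (N^j)_d
2  for each snapshot t do
3      while Equation 3 fails do
4          list the blocks with e(M_t^j, L^j) > (ε/2)·τ(M_t^j)
               by decreasing excess e_(1) ≥ e_(2) ≥ ...
5          choose k that maximizes k·e_(k)
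6          for each of the first k blocks j in the list do
7              N^j ← N^j + η·(M_t^j − N^j);  L^j ← (N^j)_d
```

**Theorem 3.4.** *Let $\kappa=\max_t\max\{\|M_t\|^2,s_t\}/s_{\min}$ and $\lambda=\ln(2b\kappa/\epsilon)$. There is an absolute constant $c>0$ such that Algorithm 2 maintains Equation 3 with at most*
$$O(\epsilon^{-4}\lambda)\cdot\mathrm{OPT}_b(c\,\epsilon^6/\lambda^2)$$
*truncated SVDs of blocks.*

For $s_t=\tau(M_t)$, this also gives a relative-error guarantee at the root. Restricting $(M_t)_d$ to the blocks shows that $\sum_j\tau(M_t^j)\le\tau(M_t)$. So $\hat M=[L^1|\cdots|L^b]$ satisfies $\|M_t-\hat M\|^2\le2\tau(M_t)$. Suppose the upper levels approximate $\hat M$ with Frobenius error at most $\alpha\sqrt{\tau(\hat M)}$. By the triangle inequality, their error on $M_t$ is at most $(\sqrt2+(1+\sqrt2)\alpha)\sqrt{\tau(M_t)}$.

### 3.3 Beyond the Quadratic Threshold

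We return to a single matrix. One might hope to replace the offline tolerance in Theorem 3.3 by $\epsilon/2$. The next theorem shows that its quadratic order is optimal.

**Theorem 3.5.** *Let $\epsilon\le1/40$ and $\epsilon'\ge40\epsilon^2$. Even for symmetric matrices of order $O(d/\epsilon)$ with $\rho=1$:*

*(a) every deterministic online $\epsilon$-rule has ratio at least $\lfloor\exp(0.6d^2)\rfloor$ against $\epsilon'$;*

*(b) every randomized online $\epsilon$-rule has ratio at least $\frac12\lfloor0.3d^2/\ln(9/\epsilon)\rfloor$ against $\epsilon'$.*

Both rates in $d$ can be attained, whatever the size of the matrices.

**Theorem 3.6.** *Let $\gamma=\epsilon-\epsilon'>0$. With no restriction on running time, there is a deterministic online $\epsilon$-rule with ratio $\exp(O(d^2\gamma^{-9}))\log(2\rho)$ against $\epsilon'$. There is also a randomized one with ratio $O(d^2\gamma^{-11}\log(2\rho))$.*

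Finally, neither the dependence on $\rho$ nor the assumption $\gamma>0$ can be dropped.

**Lemma 3.7.** *For every $d$ and every bound $\rho$ on the ratio of scales, every randomized online $\epsilon$-rule has ratio at least $\frac12\lfloor\ln\rho/\ln(16/\epsilon')\rfloor$ against $\epsilon'$. Against $\epsilon'=\epsilon$, its ratio is unbounded even for $\rho=1$.*

## 4 THEORETICAL ANALYSIS

**Proof of Lemma 3.1.** Let $a=\sqrt{1+\epsilon'}$, and alternate between $\mathrm{diag}(1,a,0)$ and $\mathrm{diag}(1,0,a)$. Both have $\tau=1$. The matrix $\mathrm{diag}(1,0,0)$ has excess $\epsilon'$ on both, so $\mathrm{OPT}(\epsilon')=1$. The truncated SVD of either snapshot has excess $2a^2>\epsilon$ on the other, so the rule pays at every snapshot. Test (2) also fires every time when $\delta\le1/\sqrt2$. ∎

**Proof of Lemma 3.2.** We smooth $\phi$, compare the resulting mixture with the truncated SVD, and then construct $\Psi$.

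*Step 1: smoothing.* Define
$$F(N)=\min\big\{(1-\mu)\phi(X)+\mu\|W\|^2:\ (1-\mu)X+\mu W=N\big\}.$$
Convexity and $\phi(W)\le\|W\|^2$ give the first inequality below. The choice $X=W=N$ gives the second:
$$\phi(N)\le F(N)\le\phi(N)+\mu\tau(N). \tag{4}$$

Fix an SVD $N=\sum_i\sigma_iu_iv_i^\top$, including zero singular values, with $L:=(N)_d=\sum_{i\le d}\sigma_iu_iv_i^\top$. We choose a threshold $\theta\ge0$ and nonincreasing weights $p_i\in[0,1]$ with $\sum_ip_i=d$.

If $N$ has rank at most $d$, take $\theta=0$, with $p_i=1$ for $i\le d$ and $p_i=0$ otherwise. If not, let $p_i$ be $(\sigma_i/\theta-1+\mu)/\mu$ clipped to $[0,1]$. The sum of these weights is continuous in $\theta$, exceeds $d$ for small $\theta>0$, and vanishes for large $\theta$. Choose $\theta$ so that it equals $d$.

Put $x_i=\sigma_i/(1-\mu+\mu p_i)$. In both cases,
$$p_i>0\Rightarrow x_i\ge\theta,\qquad p_i<1\Rightarrow x_i\le\theta. \tag{5}$$
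Define
$$X=\sum_ix_iu_iv_i^\top,\qquad W=\sum_ip_ix_iu_iv_i^\top,\qquad \tilde L=\sum_{i\le d}x_iu_iv_i^\top,\qquad z=\sum_ip_ix_i^2 .$$
Then $N=(1-\mu)X+\mu W$, and (5) gives $\phi(X)=z$. Moreover,
$$\theta^2\sum_{i\le d}(1-p_i)=\theta^2\sum_{i>d}p_i\le\sum_{i>d}x_i^2\le\frac{\tau(N)}{(1-\mu)^2}\le\tfrac32\tau(N).$$
It follows that
$$V:=z-\|W\|^2=\theta^2\sum_ip_i(1-p_i)\le3\tau(N), \tag{6}$$
$$\|\tilde L-L\|^2=\mu^2\sum_{i\le d}(1-p_i)^2x_i^2\le\tfrac32\mu^2\tau(N). \tag{7}$$

*Step 2: the mixture detects failures of the SVD.* For any matrix $M$, write
$$\tau=\tau(M),\qquad \tilde e=e(M,\tilde L),\qquad \bar e=\phi(M)-2\langle M,W\rangle+z .$$
The last quantity is the mean excess of a rank-$d$ selection that contains the $i$-th term of $X$ with probability $p_i$. We claim that $\bar e\ge0$ and that
$$\tilde e\le20\,\bar e/\beta+26\beta\tau\qquad\text{for all }0<\beta\le1/24. \tag{8}$$

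Let $m_i=u_i^\top Mv_i$. Let $A$ index $d$ largest values of $|m_i|$, and let $h$ be the smallest of these $d$ values. Put
$$g=\phi(M)-\sum_{i\in A}m_i^2,\qquad a_i=(m_i-x_i)^2+(h^2-m_i^2)_+,\qquad c_i=(m_i^2-h^2)_+ .$$
Here $g\ge0$, because it is the excess of $\sum_{i\in A}m_iu_iv_i^\top$ on $M$.

We have $a_i-c_i=x_i^2-2m_ix_i+h^2$ and $g+\sum_ic_i=\phi(M)-dh^2$. Therefore
$$\bar e=g+\sum_i\big(p_ia_i+(1-p_i)c_i\big),\qquad \tilde e=g+\sum_{i\le d}a_i+\sum_{i>d}c_i .$$
In particular, $\bar e\ge0$. Define two exceptional sets,
$$I=\{i\le d:p_i<\beta\},\qquad J=\{i>d:p_i>1/2\}.$$
The terms of $\tilde e$ outside $I\cup J$, including $g$, sum to at most $\bar e/\beta$.

Suppose $I\ne\emptyset$. Then $p_j<\beta$ for every $j>d$, and $\sum_{j>d}p_j=\sum_{i\le d}(1-p_i)\ge|I|/2$. If $j>d$ and $p_j>0$, then $x_j=\theta$ by (5), so $\theta^2+h^2\le2a_j+3m_j^2$. Multiplying by $p_j$ and summing gives
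$$\tfrac12|I|(\theta^2+h^2)\le2\bar e+3\beta\sum_{j>d}m_j^2\le2\bar e+3\beta(\tau+\tilde e).$$
The last step is Bessel's inequality for $M-\tilde L$, whose squared norm is $\tau+\tilde e$. For $i\in I$, we have $x_i\le\theta$, so $a_i\le2\theta^2+2h^2+2c_i$. Also $\sum_{i\in I}c_i\le2\bar e$. Hence
$$\sum_{i\in I}a_i\le12\bar e+12\beta(\tau+\tilde e). \tag{9}$$

Suppose $J\neq\emptyset$. Every $j\le d+|J|$ has $p_j>1/2$ and $x_j\ge\theta$. Every $i\in J$ has $p_i\le d/(d+1)<1$, and so $x_i=\theta$. Choose $J'\subseteq\{1,\dots,d+|J|\}\setminus A$ with $|J'|=|J|$, and match $J$ with $J'$. For a matched pair $i\in J$, $j\in J'$, we have $x_i\le x_j$ and $|m_j|\le h$. Thus $y=(|m_i|-|m_j|)_+$ satisfies
$$y\le\sqrt{a_i}+\sqrt{a_j},\qquad c_i\le y^2+2y|m_j|\le(1+1/\beta)y^2+\beta m_j^2 .$$
Each of $\sum_{i\in J}a_i$ and $\sum_{j\in J'}a_j$ is at most $2\bar e$. Also,
$$\sum_{j\in J'}m_j^2\le\|M\|^2-\sum_{i\in A}m_i^2=\tau+g\le\tau+\bar e .$$
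Summing over the pairs gives
$$\sum_{i\in J}c_i\le8(1+1/\beta)\bar e+\beta(\tau+\bar e). \tag{10}$$

Adding (9), (10) and the other terms, we obtain
$$\tilde e\le(9/\beta+20+\beta)\bar e+13\beta\tau+12\beta\tilde e\le10\bar e/\beta+13\beta\tau+\tilde e/2 .$$
This proves (8).

Now apply $\|M-L\|^2\le(1+\beta)\|M-\tilde L\|^2+(1+1/\beta)\|\tilde L-L\|^2$. With (7) and (8), it yields
$$e(M,L)\le21\bar e/\beta+29\beta\tau+2\mu^2\tau(N)/\beta .$$
Under the hypotheses of (b), the choice $\beta=\epsilon/58$ gives
$$\bar e\ \ge\ \epsilon^2s/2436-\mu^2\tau(N)\ \ge\ 41\mu s-\mu\tau(N). \tag{11}$$

*Step 3: the potential.* Since $\langle X,W\rangle=\phi(X)=z$, the inequality $\bar e\ge0$ for all $M$ says that $2W$ is a subgradient of $\phi$ at $X$. It is also the gradient of $\|\cdot\|^2$ at $W$. So $(X,W)$ attains the minimum that defines $F(N)$, and
$$F(N)=z-\mu V=\langle N,W\rangle .$$
Let $N'=N+\eta(M-N)$. The pair $(X,\,W+\frac{\eta}{\mu}(M-N))$ is feasible for $N'$. Using $\eta=\mu^2$, we get
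$$\begin{aligned}F(N')&\le F(N)+2\eta\langle W,M-N\rangle+\eta\mu\|M-N\|^2\\&=(1-\eta)F(N)+\eta\big(\phi(M)-\bar e+\mu V+\mu\|M-N\|^2\big).\end{aligned} \tag{12}$$

Define
$$\Phi(N)=F(N)-2\langle N,L^*\rangle+\|L^*\|^2,\qquad D(N)=\|N-L^*\|^2,\qquad \Psi=\Phi+12\mu D .$$
Since $\tau(N)\le D(N)$, Equation 4 gives $0\le\Phi(N)\le e(N,L^*)+\mu D(N)$. This proves (a).

For (b), note that $\|M-L^*\|^2\le2s$, and so $\|M-N\|^2\le2D(N)+4s$. By (12), (6) and (11),
$$\begin{aligned}\Phi(N')&\le(1-\eta)\Phi(N)+\eta\big(e(M,L^*)-\bar e+\mu V+\mu\|M-N\|^2\big)\\&\le(1-\eta)\Phi(N)+\eta\big(6\mu D(N)-36\mu s\big).\end{aligned}$$
Convexity gives $D(N')\le(1-\eta)D(N)+2\eta s$. Hence
$$\Psi(N')\le(1-\eta)\Psi(N)+6\eta\mu D(N)-12\eta\mu s .$$
Since $6\mu D(N)\le\Psi(N)/2$, part (b) follows. ∎

**Proof of Theorem 3.3.** Fix an offline interval for tolerance $\mu$, with matrix $L^*$ and potential $\Psi$. We show that every iteration of the while loop in this interval satisfies
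$$\Psi_{\rm new}\le(1-\eta/2)\Psi_{\rm old}-\eta\mu s_t. \tag{13}$$
For a damped step, this is Lemma 3.2(b). If Line 4 resets $N$, then before the reset $\|N-L^*\|\ge(3-\sqrt2)\sqrt{s_t}$ by (1). Lemma 3.2(a) gives $\Psi_{\rm old}\ge30\mu s_t$ and $\Psi_{\rm new}=\Psi(M_t)\le27\mu s_t$. So (13) holds again.

By (13), each iteration shrinks $\Psi+2\mu s_{\min}$ by a factor of at least $1-\eta/2$. Just after the first SVD in the interval, $\|N-M_t\|^2\le9s_t$. At that moment,
$$\Psi\le(1+13\mu)(3+\sqrt2)^2s_t\le20s_{\max}.$$
Since $\Psi\ge0$, the interval contains at most $1+\frac2\eta\ln(1+10\rho/\mu)$ SVDs. In particular, the loop always terminates, and its output is then valid. Summing over the offline intervals proves the theorem. ∎

**Proof of Theorem 3.4.** Let $H=\sum_{i\le b}1/i$, and put
$$\sigma=\frac{s_{\min}}{bH},\qquad \Lambda=\ln\Big(1+\frac{6\kappa bH}{\mu}\Big),\qquad \epsilon'=\frac{\mu\eta}{8H\Lambda}.$$
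Then $1\le\Lambda=O(\lambda)$ and $\epsilon'\ge c\epsilon^6/\lambda^2$. As $\mathrm{OPT}_b$ is nonincreasing, it suffices to compete against $\epsilon'$.

Let $L^{*j}$ be the current offline matrix of block $j$. Let $\Psi_j$ be its potential from Lemma 3.2, applied with $\epsilon/2$. We use the total potential
$$\sum_j\ln\Big(1+\frac{\Psi_j(N^j)}{2\mu\sigma}\Big).$$
Write $B=\kappa s_{\min}$. Each $N^j$ is a convex combination of input blocks, so $\|N^j\|\le\sqrt B$. Offline validity gives $\|L^{*j}\|\le(1+\sqrt2)\sqrt B$. Thus $\Psi_j(N^j)\le12B$, and each summand lies in $[0,\Lambda]$. An offline installation therefore adds at most $\Lambda$.

Consider one iteration at snapshot $t$, and put $s^j=2e(M_t^j,L^j)/\epsilon$. Listed blocks have $s^j>\tau(M_t^j)$. Unlisted blocks have total excess at most $\epsilon s_t/2$, so the listed values $s^j$ sum to more than $s_t$. By the choice of $k$, this sum is at most $kH$ times the $k$-th largest value. Every selected block therefore has $s^j\ge s_t/(kH)\ge\sigma$.

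Call a selected block *bad* if $e(M_t^j,L^{*j})>\mu s^j$. The offline excesses sum to at most $\epsilon's_t$. So at most $\epsilon'kH/\mu=k\eta/(8\Lambda)\le k/4$ blocks are bad, and together they add at most $k\eta/8$ to the potential. By Lemma 3.2(b) with scale $s^j$, every other selected block lowers it by at least $\eta/2$.

The iteration thus performs $k$ SVDs and lowers the potential by at least $k\eta/4$. The total number of SVDs is at most $b+(4\Lambda/\eta)\mathrm{OPT}_b(\epsilon')$, and $b\le\mathrm{OPT}_b(\epsilon')$. ∎

**Proof of Theorem 3.5.** Let $h=\lfloor d/(2\epsilon)\rfloor\ge0.45d/\epsilon$ and $n=2d+h\le0.6d/\epsilon$. Every snapshot is $M_Q=I_n-Q$, where $Q$ is an orthogonal projection of rank $d$. Thus $\phi(M_Q)=d$ and $\tau(M_Q)=h$.

*Every cache fails on some snapshot.* Among the $n\times d$ matrices with orthonormal columns, take a maximal $\frac12$-separated set in operator norm. By a volume argument, it has at most $5^{nd}\le\exp(d^2/\epsilon)$ elements. Let $\mathcal Q$ be the set of projections onto their column spaces.

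Given $L$ of rank at most $d$, write $L=UU^\top L$, where $U$ has $d$ orthonormal columns. Some $Q\in\mathcal Q$ satisfies $\|(I_n-Q)U\|\le\sqrt d/2$. Then
$$e(M_Q,L)\ge d-\sqrt d\,\|L\|+\|L\|^2\ge3d/4>\epsilon h .$$
Denote this projection by $Q(L)$.

*A random projection rarely fails.* A rank-$d$ orthogonal projection $P$ has $e(M_Q,P)=2\langle Q,P\rangle$. Say that $P$ *conflicts* with $Q$ if $\langle Q,P\rangle>4d^2/h$. Without a conflict, the excess is at most $8d^2/h\le40\epsilon^2h$, so $P$ is $\epsilon'$-valid.

Generate $P=\sum_{i\le d}w_iw_i^\top$ by drawing each $w_i$ uniformly from the unit sphere orthogonal to its predecessors. Condition on these predecessors, and let $\xi$ be a standard Gaussian vector in their orthogonal complement. Its direction has the law of $w_i$ and is independent of its length, and $\mathbb E\|\xi\|^2\ge h$. Jensen's inequality gives
$$\mathbb E\exp\big(\tfrac h4\|Qw_i\|^2\big)\le\mathbb E\exp\big(\tfrac14\|Q\xi\|^2\big)\le2^{d/2}.$$
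The last bound holds because the covariance of $Q\xi$ has rank at most $d$ and eigenvalues at most $1$. Iterating over $i$ and applying Markov's inequality, we get for each fixed $Q$
$$\Pr[P\text{ conflicts with }Q]\le2^{d^2/2}\exp(-d^2)<\exp(-0.6d^2). \tag{14}$$

*Part (a).* Start with any $M_Q$, and then always present $M_{Q(L)}$ for the rule's current $L$. Stop after $\lfloor\exp(0.6d^2)\rfloor$ snapshots. The rule pays at each of them. By (14), some $P$ conflicts with none of them, so $\mathrm{OPT}(\epsilon')=1$.

*Part (b).* Put $\ell=\lceil4/\epsilon\rceil$, $R=\lfloor0.3d^2/\ln(2\ell)\rfloor$ and $K=(2\ell)^R\le\exp(0.3d^2)$. Draw $K$ independent random projections. The probability that some $Q\in\mathcal Q$ conflicts with at least $\ell$ of them is at most
$$\exp(d^2/\epsilon)\,\big(K\exp(-0.6d^2)\big)^\ell<1 .$$
So there is a family $\mathcal P_0$ of $K$ projections in which each $Q\in\mathcal Q$ has fewer than $\ell$ conflicts.

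The input has $R$ rounds. In round $j$, choose a uniformly random subfamily $\mathcal P_j\subseteq\mathcal P_{j-1}$ of size $|\mathcal P_{j-1}|/(2\ell)$. Present $M_Q$ for every $Q\in\mathcal Q$ that conflicts with no member of $\mathcal P_j$. The single member of $\mathcal P_R$ is valid throughout.

Let $L$ be the cache before round $j$, or $0$ if there is none yet. Conditioned on the past, the expected number of members of $\mathcal P_j$ that conflict with $Q(L)$ is below $1/2$. So with probability at least $1/2$, the snapshot $M_{Q(L)}$ is presented and the rule pays in this round. Its expected cost is at least $R/2$. By averaging, the same holds for some fixed input. Finally, $2\ell\le9/\epsilon$. ∎

**Proof of Theorem 3.6.** The rule works in epochs. An epoch that starts at $t_0$ sets
$$s=s_{t_0},\quad L_0=(M_{t_0})_d,\quad r=\gamma\sqrt s/16,\quad k=d+\lceil4d/\gamma\rceil,\quad G=\lceil2304/\gamma^2\rceil .$$

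*Candidates.* For subspaces $\mathcal U,\mathcal V$, let $\Pi_{\mathcal U,\mathcal V}$ be the orthogonal projection onto the matrices with columns in $\mathcal U$ and rows in $\mathcal V$. It does not increase rank. Consider the matrices in its range that have rank at most $d$ and lie within $3\sqrt s$ of $L_0$. Fix a maximal $r$-separated subset $\mathcal N(\mathcal U,\mathcal V)$ of them that contains $L_0$. It has at most $(1+96/\gamma)^{\dim\mathcal U\dim\mathcal V}$ elements. A *candidate* is an element of such a net, labelled with its two subspaces.

The first generation is the net for the column and row spaces of $L_0$. A candidate *dies* at the first snapshot $M_t$, from the start of its generation, at which it is not $\epsilon$-valid. Its children form the net $\mathcal N(\mathcal U',\mathcal V')$, where $\mathcal U'$ and $\mathcal V'$ enlarge its subspaces by the top $k$ left and right singular vectors of $M_t$. If there are fewer than $k$, we take all of them.

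When a whole generation has died, its children form the next generation, which is tested at once on the current snapshot. A new epoch starts at the current snapshot if $G$ generations have died or if $s_t<s/2$. The latter condition is checked first. None of this uses randomness. A living candidate always results, because $L_0$ is valid at the start of its epoch.

*Cost of an epoch.* The rule orders each generation and outputs its first living candidate. All subspaces have dimension at most $d+Gk=O(d\gamma^{-3})$. Hence each generation has at most $Z=\exp(O(d^2\gamma^{-9}))$ candidates.

With a fixed order, an epoch costs at most $GZ$. Now use a uniformly random order, and number the candidates by time of death, breaking ties arbitrarily. The $i$-th from last is used only if it precedes the $i-1$ candidates numbered after it, which has probability $1/i$. So an epoch has expected cost at most $G(1+\ln Z)=O(d^2\gamma^{-11})$.

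*Number of epochs.* We claim that if an epoch starts in an offline interval, then $G$ of its generations cannot die within that interval. Let $L^*$ be the offline matrix. By (1), $\|L^*-L_0\|\le3\sqrt s$.

Suppose a generation contains $\mathcal N(\mathcal U,\mathcal V)$, and let $Y=\Pi_{\mathcal U,\mathcal V}L^*$. The projection fixes $L_0$, so $\|Y-L_0\|\le3\sqrt s$. Some candidate $L$ in this net is therefore within $r$ of $Y$. Let it die at $M=M_t$, and put $Y'=\Pi_{\mathcal U',\mathcal V'}L^*$ for the subspaces of its children.

The matrix $\Delta=L^*-Y'$ has rank at most $2d$ and is orthogonal to both $Y'$ and $(M)_k$. Hence
$$\begin{aligned}\|M-Y'\|^2-\|M-L^*\|^2&=2\langle M-(M)_k,\Delta\rangle-\|\Delta\|^2\\&\le2\sqrt{2d}\,\sigma_{k+1}(M)\|\Delta\|-\|\Delta\|^2\\&\le2d\,\sigma_{k+1}(M)^2\le\frac{2d\,\tau(M)}{k-d}\le\frac{\gamma s_t}2 .\end{aligned}$$
Thus $e(M,Y')\le(\epsilon-\gamma/2)s_t$, whereas $e(M,L)>\epsilon s_t$. Since $s_t\ge s/2$,
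$$\|L-Y'\|>\sqrt{\tau(M)+\epsilon s_t}-\sqrt{\tau(M)+(\epsilon-\gamma/2)s_t}\ge\frac{\gamma\sqrt{s_t}}{4\sqrt2}\ge2r .$$
So $\|Y'-Y\|>r$. The projections are nested, and the Pythagorean theorem gives
$$\|L^*-Y'\|^2<\|L^*-Y\|^2-r^2 .$$
This squared distance starts at no more than $9s\le Gr^2$. The step therefore cannot be repeated $G$ times, which proves the claim.

Consequently, the scales of successive epochs that start in one offline interval fall by a factor greater than $2$. There are at most $1+\log_2\rho$ such epochs, and the theorem follows. ∎

**Proof of Lemma 3.7.** Write $M(x,y)=\mathrm{diag}(x,4,\dots,4,y)$, of order $d+1$. For $x\ge1\ge y\ge0$, we have $\tau(M(x,y))=y^2$. We give random inputs, which suffices by averaging.

For the first claim, let $q=\sqrt{\epsilon'}/4$ and $R=\lfloor\ln\rho/\ln(16/\epsilon')\rfloor$. Present $M(x_t,q^t)$ for $t=0,\dots,R$, where $x_0=3$ and $x_t=x_{t-1}\pm2q^t$ with independent uniform signs. All $x_t$ lie in $[2,4]$, and the scales have ratio at most $\rho$. Since $|x_R-x_t|\le4q^{t+1}=\sqrt{\epsilon'}q^t$, the matrix $M(x_R,0)$ is always $\epsilon'$-valid. By (1), a valid cache satisfies $|L_{11}-x_t|\le\sqrt2q^t$. The previous cache meets this condition for at most one sign, so the expected cost is at least $R/2$.

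For the second claim, let $x\ge3$ and let $L$ be $\epsilon$-valid for $M(x,1)$. Then $L_{11}>1$ by (1), so
$$1+\epsilon\ge(x-L_{11})^2+\|M(L_{11},1)-L\|^2\ge(x-L_{11})^2+1 .$$
Start with the interval $[4,4+\sqrt\epsilon]$. In each round, replace it by its left or right third $[\alpha,\beta]$, chosen uniformly. Present $M(\alpha+\sqrt\epsilon,1)$ and then $M(\beta-\sqrt\epsilon,1)$. A cache that survives the round has $L_{11}\in[\alpha,\beta]$, so each round costs at least $1/2$ in expectation. For $x^*$ in the final interval, $M(x^*,0)$ is always $\epsilon$-valid. The number of rounds is arbitrary. ∎

## 5 OTHER RELATED WORK

**Dynamic low-rank approximation.** Incremental SVD methods [6, 8] reduce the time of each change to the factorization. Staykov [12] studies refresh policies for such methods. Woodruff and Zhou [14] study consistent low-rank approximation, where the cost is the total movement of a nearly optimal subspace. Their bounds hold in the worst case over streams of a given length. We count replacements of the whole factorization and compare with the optimum for the same input.

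**Online tracking.** The closest model is that of Yi and Zhang [15], who count the updates needed to track a moving point within a given distance. The nested intervals in Lemma 3.7 follow their approach. Bhattacharya et al. [5] obtain competitive movement cost under packing and covering constraints. The feasible sets in both works are convex, whereas Theorem 3.5 relies on the rank constraint. Giving the online rule more slack than its competitor goes back to Sleator and Tarjan [11]. The harmonic argument in Theorem 3.6 is the one used for randomized paging [9].

**Sources of the techniques.** Moving a center slightly toward a violated point is the enclosing-ball method of Bădoiu and Clarkson [3]. The generations in Theorem 3.6 resemble core-set constructions [4]. The smoothing of $\phi$ uses the variational form of the $k$-support norm [2] and its spectral version [10]. Mixtures of rank-$d$ subspaces are central to the randomized online PCA of Warmuth and Kuzmin [13], which bounds cumulative loss. The new ingredient here is Equation 8. It transfers the guarantee of a mixture to one fixed rank-$d$ matrix for all snapshots at once, with a loss independent of $d$.

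## 6 CONCLUSION

Damping makes lazy SVD competitive against offline schedules of tolerance $10^{-5}\epsilon^2$, with a ratio independent of the rank and the matrix size. For fixed tolerances with $40\epsilon^2\le\epsilon'<\epsilon$ and bounded $\rho$, the optimal ratio is instead $2^{\Theta(d^2)}$ for deterministic rules and $\Theta(d^2)$ for randomized ones. We leave open the exact constant of the threshold, the best dependence on $\epsilon$, and whether the randomized bound can be attained in polynomial time. Our lower bounds use general symmetric matrices, so particular graph proximity matrices may admit better rules.
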